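# Spherical ensembles with non-Gaussian entries: a sharp lower bound and a spindle law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complex and real quaternion induced spherical ensembles when the Gaussian variables in their construction are replaced by independent copies of an arbitrary non-constant real variable $\xi$. Mays and Ponsaing conjectured that the uniform density on a spherical annulus is universal. We prove a lower bound valid for every $\xi$: on either side of an explicit circle, each polar cap asymptotically contains at least as large a proportion of the eigenvalues as in the Gaussian case. The spherical annulus law holds if and only if $\xi$ is in the domain of attraction of the normal law.

We then consider the ratio $A^{-1}B$ of two real, complex or real quaternion matrices with such entries. For regularly varying tails of index $\alpha\in(0,2)$ the limiting eigenvalue density is
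$$\frac{\alpha}{2\pi}\,\frac{|z|^{\alpha-2}}{(1+|z|^\alpha)^2},$$
which is uniform on a surface of constant curvature with two conical points. Among variables with some finite positive moment, the spherical law for the ratio also holds exactly on the domain of attraction of the normal law.

## 1. Introduction and main results

Ginibre's matrices [16] have independent real, complex or real quaternion Gaussian entries, the three cases being labelled $\beta=1,2,4$. The ratio $A^{-1}B$ of two of them is the spherical ensemble [21], whose eigenvalues spread uniformly over the Riemann sphere. Bordenave [5] showed that this *spherical law* persists for real or complex entries of mean zero and variance one. Finer universality results under stronger assumptions have recently appeared in [8, 9, 27].

The inducing procedure of [13, 14] pushes the eigenvalues away from the poles. Take independent matrices $X$ and $Q$ of sizes $(N+L)\times N$ and $n\times N$, with $L\ge0$ and $n\ge N$, and an independent Haar distributed unitary or symplectic matrix $U$. Set
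$$G=U\,(Y^\dagger Y)^{1/2},\qquad Y=X(Q^\dagger Q)^{-1/2}.\tag{1.1}$$
Suppose that $L/N\to a$ and $(n-N)/N\to b$, with $a,b\in[0,\infty)$. For Gaussian entries the limiting eigenvalue distribution $\sigma_{a,b}$ has density
$$\frac{1+a+b}{\pi(1+|z|^2)^2}\quad\text{on}\quad r_{\rm in}^2:=\frac a{1+b}\le|z|^2\le\frac{1+a}{b}=:r_{\rm out}^2 .\tag{1.2}$$
This is due to Fischmann and Forrester [14] for $\beta=2$, and to Mays and Ponsaing [22] for $\beta=4$. The scaling limits near the real line, left open in [22], were obtained by Byun and Forrester [7].

In [22, Section 7] it is conjectured that Bordenave's theorem extends to a *spherical annulus law*. No non-Gaussian model is specified there. We use (1.1), which is the construction in [22, Appendix B], and determine how far (1.2) extends.

Fix a non-constant real random variable $\xi$. A *$\xi$-matrix* is one in which the $\beta$ real components of all the entries are independent copies of $\xi$. We assume neither a density, nor symmetry, nor a vanishing mean. For $0<\alpha<2$ write $\xi\in\mathcal D_\alpha$ if $\mathbb P(|\xi|>t)$ is regularly varying of index $-\alpha$. Write $\xi\in\mathcal D_2$ if $\mathbb E[\xi^2;|\xi|\le t]$ is slowly varying. This is the domain of attraction of the normal law, and it contains every $\xi$ of finite variance.

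Let $\mu_G$ be the empirical eigenvalue distribution of $G$, and put $r_0^2=(1+a)/(1+b)$. A *polar cap* is a set $\{|z|>r\}$ with $r_0<r<\infty$, or a set $\{|z|<r\}$ with $0<r<r_0$. We abbreviate "with probability tending to one" to whp.

**Theorem 1.1.** *Let $\beta\in\{2,4\}$, and let $X,Q$ in (1.1) be $\xi$-matrices.*

*(a) For every $\xi$, every polar cap $\mathcal C$ and every $\epsilon>0$, whp $\mu_G(\mathcal C)\ge\sigma_{a,b}(\mathcal C)-\epsilon$.*

*(b) If $\xi\in\mathcal D_2$, then $\mu_G\to\sigma_{a,b}$ weakly in probability.*

*(c) If $\xi\notin\mathcal D_2$, then the following holds along a subsequence of $N$. For every polar cap with $r_{\rm in}\le r\le r_{\rm out}$ there is $\epsilon>0$ such that whp $\mu_G(\mathcal C)\ge\sigma_{a,b}(\mathcal C)+\epsilon$.*

*(d) If $\xi\in\mathcal D_\alpha$ with $\alpha<2$, there is $c>0$ such that, for each sufficiently large fixed $r$, whp both $\{|z|>r\}$ and $\{|z|<1/r\}$ have $\mu_G$-mass at least $c\,r^{-2\alpha/(2-\alpha)}$.*

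Thus no choice of $\xi$ produces a narrower belt than the Gaussian one. Outside $\mathcal D_2$, along a subsequence, a positive proportion of the eigenvalues crosses each edge of the belt.

For non-Gaussian entries the ratio $A^{-1}B$ is a different model from (1.1) with $L=0$ and $n=N$. For the ratio we can say exactly what replaces the uniform density. Let $\sigma_\alpha$ be the rotationally invariant law with
$$\sigma_\alpha(|z|\le r)=\frac{r^\alpha}{1+r^\alpha}.\tag{1.3}$$

**Theorem 1.2.** *Let $\beta\in\{1,2,4\}$, and let $A,B$ be independent $N\times N$ $\xi$-matrices.*

*(a) If $\xi\in\mathcal D_\alpha$ with $0<\alpha\le2$, then $\mu_{A^{-1}B}\to\sigma_\alpha$ weakly in probability.*

*(b) Suppose that $\mathbb E|\xi|^\delta<\infty$ for some $\delta>0$. If $\mu_{A^{-1}B}\to\sigma_2$ weakly in probability, then $\xi\in\mathcal D_2$.*

The law $\sigma_\alpha$ is the normalized area measure of the pull-back of the round metric under $z\mapsto z^{\alpha/2}$. This surface, a spindle, has curvature one and two conical points of angle $\pi\alpha$.

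The closest earlier work on heavy tails is that of Bordenave, Caputo and Chafaï [6]. They treat a single real or complex matrix whose entries have a bounded density, and describe its limit by a fixed point equation. Our proof of Theorem 1.2(a) follows their Hermitization scheme. It adds an asymptotic version of the Gaussian identity $B-zA\overset d=(1+|z|^2)^{1/2}A$ for $\beta=2$ (see [8, Section 2.3]), and estimates that allow discrete and quaternion entries. Theorem 1.1 rests on a convexity argument, related to Yaskov's characterization of the Marchenko–Pastur law [29]. The squared singular values of $G$ are the eigenvalues of an $F$-matrix, whose Gaussian limit goes back to Wachter [28].

Section 2 relates the eigenvalues of $G$ to its singular values, and Section 3 collects estimates for $\xi$-matrices. The theorems are proved in Sections 4 and 5. Appendix A treats the least singular value.

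### 1.1 Some notational conventions

Put $p=1$ for $\beta=1,2$ and $p=2$ for $\beta=4$. An entry is a $p\times p$ complex block $\sum_{s\le\beta}\xi_su_s$, where the unitary matrices $u_s$ represent the first $\beta$ of $1,i,j,k$. For $\beta=4$ and any complex $2\times2$ matrix $W$,
$$\sum_s|\operatorname{Tr}u_sW|^2=2\|W\|_{\rm HS}^2.\tag{1.4}$$
Rows and columns mean rows and columns of blocks, and $\operatorname{tr}=\operatorname{Tr}/p$. We write $\nu[M]$ for the empirical eigenvalue distribution of $M^\dagger M$. Positive constants $c,C$ may change from line to line but never depend on $N$. By Proposition 3.3(a), whp $A$, $X$ and $Q$ have rank $N$. On the complementary event $G$ and $A^{-1}B$ may be defined arbitrarily.

## 2. Eigenvalue moduli and phases

We need a single ring theorem, in the sense of [17], that allows quaternions and unbounded singular values. Let $\beta\in\{2,4\}$, let $T$ be positive definite, and let $t_1,\dots,t_N$ be the eigenvalues of $T^2$, with degenerate pairs counted once when $\beta=4$. With $e_k$ their elementary symmetric functions, set
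$$E_k=\log\frac{e_k}{\binom Nk},\qquad \rho_k^2=e^{E_k-E_{k-1}}=\frac{k\,e_k}{(N-k+1)\,e_{k-1}}.$$
Newton's inequalities give $\rho_1\ge\dots\ge\rho_N$. These radii are a finite form of the Haagerup–Larsen formula [18]; compare [1]. Let $\hat\mu_T$ be the average of the uniform measures on the circles $|z|=\rho_k$.

**Proposition 2.1.** *For every continuous $f$ on the Riemann sphere,*
$$\sup_T\ \mathbb E\Big|\int f\,d\mu_{UT}-\int f\,d\hat\mu_T\Big|\to0 .$$

*Proof.* We may take $T$ diagonal and work with $G=UTU'$, where $U'$ is another independent Haar matrix. By continuity of the eigenvalues we may also multiply the $t_j$ by independent uniform variables on $[1,1+\epsilon]$, with $\epsilon\le1/N$ arbitrarily small. This changes each $E_k$ by at most one, and gives $G$ a bi-invariant density $\mathcal P$.

By the Schur decomposition [15, Chapter 15], the eigenvalue jpdf is proportional to $J_N(z)\,g(r_1,\dots,r_N)$, where $r_j=|z_j|$. Here $g$ is the integral of $\mathcal P$ over upper triangular matrices with diagonal $(r_1,\dots,r_N)$, and
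$$J_N=\prod_{j<k}|z_j-z_k|^2\quad(\beta=2),\qquad J_N=\prod_{j<k}|z_j-z_k|^2|z_j-\bar z_k|^2\prod_j|z_j-\bar z_j|^2\quad(\beta=4).$$
The function $g$ is symmetric almost everywhere, because the eigenvalues can be placed on the diagonal in any order.

Expanding the Vandermonde determinants, the average of $J_N$ over the phases is the permanent
$$p^N\operatorname{per}\big[r_j^{\beta k-2}\big]_{j,k\le N}=:p^NP_N(r_1,\dots,r_N).\tag{2.1}$$
For $\beta=4$ this holds because $z^l\bar z^{l'}(z-\bar z)$ has non-zero average only if $|l-l'|=1$, so the exponents $0,\dots,2N-1$ must be paired consecutively.

*Phases.* Inserting one more variable into each ordering gives
$$P_{N+1}(r_1,\dots,r_N,r)\le(N+1)\,r^{\beta-2}\prod_j\max(r,r_j)^\beta\;P_N(r_1,\dots,r_N).$$
Also $J_{N+1}/J_N$ equals $|\det(z-G)|^2$ for $\beta=2$, and $|z-\bar z|^2|\det(z-G)|^2$ for $\beta=4$. Put
$$\chi(z)=\log|\det(z-G)|^2-\beta\sum_j\log\max(|z|,r_j).$$
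Let $\langle\cdot\rangle$ be the average over $\theta$ with $z=re^{i\theta}$, and let $w=1$ for $\beta=2$ and $w=2\sin^2\theta$ for $\beta=4$. Conditioning on the moduli, (2.1) gives $\mathbb E\langle we^\chi\rangle\le N+1$.

Now $\chi^+\le\log(1+we^\chi)+|\log w|$, while $\langle\chi\rangle=0$ by Jensen's formula. Hence $\mathbb E\langle|\chi|\rangle\le C\log N$ for every $r>0$. The Laplacian of $\chi/(4\pi pN)$ is the difference between $\mu_G$ and its rotational average. This difference therefore tends to zero against smooth compactly supported functions, and so against every $f$.

*Moduli.* The diagonal $(R_1,\dots,R_N)$ in the QR decomposition of $G$ has density proportional to $g(r)\prod_kr_k^{\beta(N-k+1)-1}$. By (2.1), the sets $\{R_k\}$ and $\{r_j\}$ have the same law. For $\beta=2$ this observation is in [19].

Let $D_k=\sum_{j\le k}\log R_j^2$, and let $S_k\ge D_k$ be the same sum after sorting the $R_j$ in decreasing order. Given the set $\{R_k\}$, an ordering has probability proportional to $e^{-W}$, where $W=\frac\beta2\sum_k(S_k-D_k)$. One ordering has $W=0$, so $\mathbb Ee^W\le N!$ and
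$$\sum_k\mathbb E(S_k-D_k)\le N\log N.\tag{2.2}$$

Let $\Gamma$ be an $N\times k$ Gaussian matrix, and $\Gamma_I$ its submatrix with rows in $I$. The Cauchy–Binet formula gives
$$e^{D_k}\overset d=\frac{\det\Gamma^\dagger T^2\Gamma}{\det\Gamma^\dagger\Gamma}=\sum_{|I|=k}w_I\prod_{j\in I}t_j,\qquad w_I=\frac{\det\Gamma_I^\dagger\Gamma_I}{\det\Gamma^\dagger\Gamma}.$$
For $\beta=4$ these are quaternion determinants. The expansion remains valid since the numerator is affine in each $t_j$ and homogeneous of degree $k$.

The $w_I$ are identically distributed and sum to one, so $\mathbb Ee^{D_k-E_k}=1$. The two determinants in $w_I$ are products of gamma variables with shapes $\beta(k-j)/2$ and $\beta(N-j)/2$, for $0\le j<k$. A gamma variable of shape $x$ has expected logarithm in $[\log x-1/x,\log x]$. Concavity of the logarithm therefore gives
$$\mathbb E(D_k-E_k)\ge\mathbb E\log\Big(\tbinom Nkw_I\Big)\ge-1-\log N.$$
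Thus $\mathbb E|D_k-E_k|\le C\log N$, and with (2.2) we have $\sum_k\mathbb E|S_k-E_k|\le CN\log N$.

Both $S_k$ and $E_k$ are concave in $k$. Comparing their increments over $l=\lceil\sqrt N\rceil$ steps shows that whp, for all but $o(N)$ indices,
$$\log\rho_{k+l}^2-o(1)\le S_k-S_{k-1}\le\log\rho_{k-l}^2+o(1).$$
So the radial parts of $\mu_G$ and $\hat\mu_T$ agree asymptotically. All the bounds are uniform in $T$. $\square$

Define $m(y)=\frac1N\sum_j\frac{yt_j}{1+yt_j}$.

**Proposition 2.2.** *Let $T$ be random and independent of $U$. Fix $r,\epsilon>0$ and $s\in(0,1)$, and put*
$$y=\frac{s}{(1-s)r^2}.\tag{2.3}$$
*If whp $m(y)\ge s+\epsilon$, then whp $\mu_{UT}(|z|>r)\ge s$.*

*Proof.* The numbers $e_ky^k$ are proportional to the law of a sum of independent Bernoulli variables with mean $Nm(y)$. Such a law is unimodal, with its mode within one of its mean [11]. For $k=\lfloor(s+\epsilon/2)N\rfloor$ we thus have $e_ky\ge e_{k-1}$, that is $\rho_k^2\ge k/((N-k+1)y)$. The limit of the right side exceeds $r^2$. Now apply Proposition 2.1 conditionally on $T$. $\square$

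## 3. Singular values

Let $\xi^\circ=\xi-\mathbb E\xi$ if $\mathbb E\xi^2<\infty$, and $\xi^\circ=\xi$ otherwise. The function
$$\psi(\lambda)=\mathbb E\big(1-e^{-\lambda(\xi^\circ)^2}\big)$$
is increasing and concave. We use two classical facts [4, Corollary 8.1.7], [12, Section XVII.5]:

- $\xi\in\mathcal D_\alpha$ if and only if $\psi$ is regularly varying at $0$ with index $\alpha/2$;
- $\xi\in\mathcal D_2$ if and only if $t^2\,\mathbb P(|\xi|>t)=o(\mathbb E[\xi^2;|\xi|\le t])$.

A *scale* is a sequence $\tau=\tau_N\to\infty$, defined for infinitely many $N$, such that $\varphi_N(\lambda):=\beta N\psi(\lambda/\tau^2)$ has a finite limit $\varphi(\lambda)$ for every $\lambda>0$. Concavity gives $\tau^2\ge cN$.

Put $x=\xi^\circ/\tau$. The finite measures $\beta N(1-e^{-t})\mathbb P(x^2\in dt)$ converge on $[0,\infty]$, so
$$\varphi(\lambda)=\omega\lambda+\int_{(0,\infty]}(1-e^{-\lambda t})\,\Pi(dt),\qquad\omega\ge0.\tag{3.1}$$
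For each continuity point $K$ of $\Pi$ we have $\beta N\,\mathbb P(x^2\in\cdot)\to\Pi$ on $(K,\infty]$, and
$$\beta N\,\mathbb E[x^{2k};x^2\le K]\to c_k:=\omega\mathbf 1_{k=1}+\int_0^Kt^k\,\Pi(dt).$$
Moreover, for every $K$,
$$N\,\mathbb E[x;x^2\le K]^2\to0.\tag{3.2}$$
For finite variance this follows from the centring. For infinite variance it follows from $\mathbb E[|\xi|;|\xi|\le t]^2=o(\mathbb E[\xi^2;|\xi|\le t])$.

Write $\nu_{N,z}=\nu[(B-zA)/\tau]$ and $\varphi^z(\lambda)=\varphi(\lambda)+\varphi(|z|^2\lambda)$. The next result is a block version of the limit theorems in [2, 3, 30].

**Proposition 3.1.** *To each $\varphi$ of the form (3.1) with $\Pi(\{\infty\})=0$ there corresponds a probability measure $\nu_\varphi$ on $[0,\infty)$ with the following properties.*

*(a) Along any scale with limit $\varphi$, $\nu_{N,z}\to\nu_{\varphi^z}$ weakly in probability for every $z$.*

*(b) The map $\varphi\mapsto\nu_\varphi$ is continuous under pointwise convergence. Replacing $\varphi(\lambda)$ by $\varphi(c\lambda)$ dilates $\nu_\varphi$ by $c$. For $\varphi(\lambda)=\lambda$ we obtain the Marchenko–Pastur law.*

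*(c) For $K>0$, $\int\log(1+t/K)\,d\nu_\varphi\le\int_0^\infty\varphi(u/K)e^{-u}\,du/u$.*

*Proof.* Consider more generally blocks $M_{ij}=\sum_sx_{ijs}v_s$, with finitely many fixed unitary matrices $v_s$. The real variables $x_{ijs}$ are independent, have laws depending only on $s$ and $N$, obey (3.2), and satisfy $N\sum_s\mathbb E(1-e^{-\lambda x_{ijs}^2})\to\varphi(\lambda)$. We show that $\nu[M]$ has a limit depending only on $\varphi$. This gives (a), since replacing $\xi$ by $\xi^\circ$ is a perturbation of bounded rank.

Set the variables with $x^2>K$ to zero, and then centre. By the rank inequality, the expected Kolmogorov distance by which $\nu[M]$ moves is at most $\Pi((K,\infty))+o(1)$.

The $k$th mean moment is now a sum over closed walks of length $2k$ in the bipartite multigraph with edges $(i,j,s)$. Only walks using each of their edges at least twice contribute. Those with $v$ vertices and $e$ distinct edges contribute $O(N^{v-1-e})$, so only trees survive. A closed walk on a tree reduces to the empty walk by cancelling backtracks, so its product of unitaries is the identity. An edge used $2l$ times contributes $c_l$ after summing over $s$.

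The limiting moments thus depend only on $\varphi$ and $K$. They are at most $C^k(k+1)^{2k}$, so by Carleman's criterion they determine a law on $[0,\infty)$. The rows are independent, and each affects the distribution function by at most $1/N$. Hence $\nu[M]$ concentrates about its mean. Letting $K\to\infty$ proves the claim.

Every $\varphi$ arises from the scalar array $x=\pm\sqrt{S_{1/N}}$, with a fair sign, where $S$ is the subordinator with Laplace exponent $\varphi$. A diagonal sequence of such arrays gives continuity. Dilation is immediate, and the Gaussian array identifies the Marchenko–Pastur law.

For the subordinator array, Hadamard's inequality bounds the left side of (c) by $\mathbb E\log(1+S_1/K)$. Now use
$$\log(1+v)=\int_0^\infty(1-e^{-uv})e^{-u}\,du/u.\tag{3.3}$$
$\square$

**Proposition 3.2.** *There is $C$, depending only on $\xi$ and $\beta$, with the following property. Along any scale with $\Pi(\{\infty\})<1$, for all large $N$, all deterministic $M_0$, all $t>0$ and all $0<\lambda\le N^{1/10}$,*
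$$\mathbb E\,\nu[M_0+B/\tau]([0,t])\le C\big(\varphi_N(\lambda)^{-1/2}+\lambda t+N^{-1/10}\big).$$

*Proof.* We may assume $\xi=\xi^\circ$ and $\varphi_N(\lambda)\ge4$. Delete $d=\lceil N\varphi_N(\lambda)^{-1/2}\rceil\ge\sqrt{N/\beta}$ rows. Project each remaining row orthogonally to the other remaining rows. Call it *bad* if the resulting $p\times p$ Gram matrix has an eigenvalue below $1/\lambda$.

Deleting the bad rows leaves a matrix $M'$ for which the diagonal blocks of $(M'M'^\dagger)^{-1}$ are at most $\lambda$. This is the negative second moment identity of [26]. So $M'M'^\dagger$ has at most $pN\lambda t$ eigenvalues in $[0,t]$. By interlacing, it suffices to show that a given row is bad with probability at most $C(\varphi_N(\lambda)^{-1/2}+N^{-1/10})$.

Call a component $x$ of this row of $B/\tau$ *exceptional* if $|x|>N^{1/10}$. Their expected number is at most one, so there are at most $d/2$ of them except with probability $2/d$. Write the other components as $\bar x+\zeta_{js}$. Here $\bar x$ is a constant, and the $\zeta_{js}$ are centred, identically distributed, defined at all positions, and independent of each other and of the exceptional positions.

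Let $P$ project orthogonally to the other rows, to the deterministic part of this row (including $\bar x$), and to the coordinate blocks containing exceptional components. Then $\operatorname{Tr}P\ge pd/2$, and $P$ is independent of $\zeta$. The Gram matrix is at least
$$\sum_{j,s,l,s'}\zeta_{js}\zeta_{ls'}\,u_sP_{jl}u_{s'}^\dagger=D+O,\qquad D=\sum_{j,s}\zeta_{js}^2\,u_sP_{jj}u_s^\dagger .$$
Since $\mathbb E\zeta^2\le C\varphi_N(1)N^{-4/5}$, we have $\mathbb E\|O\|_{\rm HS}^2\le C\varphi_N(1)^2N^{-3/5}$. Hence $\|O\|\le1/\lambda$ except with probability $N^{-1/10}$.

Let $w_j\in[0,1]$ be the top eigenvalue of $P_{jj}$, with unit eigenvector $v_j$. By the pigeonhole principle there is a set $J$, with $\sum_Jw_j\ge cd$, on which all the $v_j$ lie within $1/4$ of one unit vector. By (1.4), for each unit vector $v$ there is then an $s$ with $|v^\dagger u_sv_j|^2\ge1/5$ for all $j\in J$. (For $p=1$ this is trivial.) Therefore
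$$D\ge\tfrac15\min_sV_s,\qquad V_s=\sum_{j\in J}w_j\zeta_{js}^2 .$$
Since $1-e^{-wu}\ge w(1-e^{-u})$ for $w\in[0,1]$,
$$\mathbb P(V_s\le10/\lambda)\le e^{10}\,\mathbb Ee^{-\lambda V_s}\le e^{10}\exp\big(-cd\,\mathbb E(1-e^{-\lambda\zeta^2})\big).$$

As $\xi$ is non-constant, $\mathbb P(|\xi-q|\ge c|q|)\ge c$ uniformly in $q\in\mathbb R$. Together with $\xi^2\le2(\xi-q)^2+2q^2$, this gives $\mathbb E\min(1,u(\xi-q)^2)\ge c\psi(u)$ for all $u>0$ and all $q$. Consequently $N\mathbb E(1-e^{-\lambda\zeta^2})\ge c\varphi_N(\lambda)-1$. So $D\ge2/\lambda$ except with probability $C\exp(-c\varphi_N(\lambda)^{1/2})$. $\square$

When $\Pi(\{\infty\})=0$, conditioning on $A$ and passing to the limit gives
$$\nu_{\varphi^z}([0,t))\le C\big(\varphi(\lambda)^{-1/2}+\lambda t\big)\qquad(\lambda,t>0,\ z\in\mathbb C).\tag{3.4}$$

**Proposition 3.3.** *(a) For every $\xi$, whp $B$ is invertible.*

*(b) If $\mathbb E|\xi|^\delta<\infty$ for some $\delta>0$, then for each $z$ there is $C$ such that whp the least singular value of $B-zA$ is at least $N^{-C}$.*

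The proof is in Appendix A.

Call a scale *regular* if $\Pi(\{\infty\})<1$ and, for some $c,\kappa>0$, we have $\varphi_N(\lambda)\ge c\lambda^\kappa$ on $[1,N^{1/10}]$ for all large $N$. Split the logarithm as
$$\log t=\ell_K(t)+\log(1+t/K),\qquad\ell_K(t)=\log\frac t{1+t/K}\le\log K.\tag{3.5}$$

**Proposition 3.4.** *Let $\mathbb E|\xi|^\delta<\infty$ for some $\delta>0$, and take a regular scale. For each $z$ there are events $\Omega_N$ of probability tending to one such that*
$$\limsup_N\ \mathbb E\Big[\mathbf 1_{\Omega_N}\int\log^+(\eta/t)\,d\nu_{N,z}\Big]\le C\eta^c\qquad(0<\eta\le1),$$
*with $c,C$ independent of $z$. If $\Pi(\{\infty\})=0$, then $\int\ell_K\,d\nu_{N,z}\to\int\ell_K\,d\nu_{\varphi^z}$ in probability.*

*Proof.* The moment assumption and $\varphi_N(1)\ge c$ give $\tau\le N^C$. So whp $\nu_{N,z}$ is supported on $[N^{-C'},\infty)$ for some $C'$. Proposition 3.2 with $\lambda=\min(t^{-1/2},N^{1/10})$ gives $\mathbb E\nu_{N,z}([0,t])\le C(t^c+N^{-c})$ for $t\le1$. Integrate this against $dt/t$ over $[N^{-C'},\eta]$. The last statement then follows from Proposition 3.1(a) and (3.4). $\square$

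## 4. Limiting densities in the induced ensemble

We now prove Theorem 1.1. Let $t_j$ be the eigenvalues of $Y^\dagger Y$. Exchanging $X$ with $Q$ inverts the $t_j$, and hence inverts the eigenvalues of $G$ in law. It also exchanges $a$ with $b$. So it suffices to bound $\mu_G(|z|>r)$ from below. For $r_{\rm in}\le r\le r_{\rm out}$,
$$\sigma_{a,b}(|z|>r)=s(r):=\frac{1+a-br^2}{1+r^2}.$$

### 4.1 The lower bound

Fix $y>0$. Let $Z$ be the matrix obtained by stacking $\sqrt y\,X$ on $Q$, and put $H=Z^\dagger Z$. The *leverage* of a row $Z_i$ is $\sup_v\|Z_iv\|^2/\|Zv\|^2$. It is the corresponding diagonal entry of the projection onto the column space, so the leverages sum to the rank.

When $X$ and $Q$ have rank $N$, the leverages of the rows of $\sqrt y\,X$ sum to $\operatorname{tr}(yX^\dagger XH^{-1})=Nm(y)$. We use this sum to define $m(y)$ in all cases. Deleting a row cannot decrease the other leverages or increase the rank, so it changes $Nm(y)$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}m(y)=O(1/N)$. Put $\bar m=\mathbb Em(y)$.

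Let $\mathbf x$ be a further independent row, and set
$$V=\mathbf xH^{-1}\mathbf x^\dagger,\qquad h=\frac V{1+V},\qquad f_y(h)=\frac{yV}{1+yV}=\frac{yh}{1-(1-y)h}.$$
We regard $V$ as a scalar, and put $V=\infty$ and $h=1$ if $H$ is singular. When $H$ is invertible, this row has leverage $h$ if appended to $Q$, and $f_y(h)$ if appended to $X$. In either case it is exchangeable with the other rows of that matrix. Therefore
$$\bar m=(1+a)\,\mathbb Ef_y(h)+o(1),\qquad1-\bar m=(1+b)\,\mathbb Eh+o(1).\tag{4.1}$$

Define the continuous increasing function
$$\Delta_y(s)=s-(1+a)f_y\Big(\frac{1-s}{1+b}\Big),\qquad s\in[0,1].$$
For $y\le1$ we have $f_y''\ge2y(1-y)$ on $[0,1]$. So (4.1) gives
$$\Delta_y(\bar m)\ge y(1-y)\operatorname{Var}h-o(1).\tag{4.2}$$
If $y$, $s$ and $r$ are related by (2.3), substitution gives
$$\Delta_y(s)=s\Big(1-\frac{1+a}{r^2(b+s)+s}\Big),\tag{4.3}$$
which is negative exactly when $s<s(r)$.

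Let $r_0<r<r_{\rm out}$ and $0<s<s(r)$. Since $s(r_0)/(1-s(r_0))=r_0^2$, we have $y<1$. By (4.2) and (4.3), $\liminf\bar m>s$. Proposition 2.2 now gives $\mu_G(|z|>r)\ge s$ whp. For $r\ge r_{\rm out}$ there is nothing to prove, so Theorem 1.1(a) follows.

### 4.2 The case of equality

Let $\xi\in\mathcal D_2$. We show that $\Delta_y(\bar m)\to0$ for every $y>0$. Replacing $\xi$ by $\xi^\circ$ perturbs $Z$ by rank one and changes $m(y)$ by $O(1/N)$, so assume $\xi=\xi^\circ$. By (4.1) it suffices to prove that $\operatorname{Var}h\to0$.

Choose $\tau$ with $\varphi_N(1)=1$, so that $\varphi(\lambda)=\lambda$, and divide $X$, $Q$ and $\mathbf x$ by $\tau$. For $\eta>0$ put
$$V_\eta=\mathbf x(H+\eta)^{-1}\mathbf x^\dagger,\qquad h_\eta=\frac{V_\eta}{1+V_\eta}=\mathbf x(H+\mathbf x^\dagger\mathbf x+\eta)^{-1}\mathbf x^\dagger\le h.$$
Append $\mathbf x$ to $Q$, and sum the analogous non-negative differences $h-h_\eta$ over all rows. Exchangeability gives
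$$(n+1)\,\mathbb E(h-h_\eta)\le\mathbb E\operatorname{tr}\eta(H+\eta)^{-1}+o(N).$$
Now $H\ge Q_0^\dagger Q_0$ for a square submatrix $Q_0$ of $Q$, and the Marchenko–Pastur law has no atom at zero. By Proposition 3.1, $\limsup_N\mathbb E(h-h_\eta)\to0$ as $\eta\to0$.

Fix $\eta$. As $\Pi=0$, whp all components of $\mathbf x$ lie in $[-1,1]$. Truncated there, they have mean $o(N^{-1/2})$, variance $(1+o(1))/(\beta N)$ and fourth moment $o(1/N)$. A second moment calculation, conditional on $H$, gives $V_\eta-N^{-1}\operatorname{tr}(H+\eta)^{-1}\to0$ in probability. The normalized trace has variance $O(1/N)$ by Efron–Stein. Hence $\operatorname{Var}h_\eta\to0$, and so $\operatorname{Var}h\to0$.

The argument of Section 4.1 now applies without the restriction $y<1$. For all $r\in(r_{\rm in},r_{\rm out})$ and $\epsilon>0$, whp $\mu_G(|z|>r)\ge s(r)-\epsilon$. By inversion, whp $\mu_G(|z|<r)\ge1-s(r)-\epsilon$. So the moduli have the required limit, and Proposition 2.1 gives rotational symmetry. This proves Theorem 1.1(b).

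### 4.3 Strict inequality

**Proposition 4.1.** *Suppose that $\tau\to\infty$ and $N\psi(\tau^{-2})$ is bounded along a sequence of $N$, and that $\mathbb E\xi^2=\infty$. For $K\ge1$ put $\pi_K=\liminf N\,\mathbb P(\xi^2>K\tau^2)$. Then for every integer $l\ge1$ and every $y\in(0,1]$,*
$$\liminf\mathbb P(V\ge c\,lK)\ge c'_l\,\pi_K^l,$$
*where $c$ is independent of $l,K,y$, and $c'_l>0$ is independent of $K,y$.*

*Proof.* Let $W_j\ge H_{jj}$ be the sum of the squared norms of column $j$ in $X$ and in $Q$. The $W_j$ are independent, and $\mathbb Ee^{-W_j/\tau^2}\ge c$. So whp at least $cN$ indices satisfy
$$(H^{-1})_{jj}\ge1/H_{jj}\ge c/\tau^2 .$$
Let $\mathbf x'$ be an independent copy of $\mathbf x$. By the Poisson approximation, with probability at least $c'_l\pi_K^l-o(1)$, at least $l$ of these indices have $|\mathbf x_j-\mathbf x_j'|^2\ge K\tau^2/4$.

Condition on $H$ and on the absolute values of the components of $\mathbf x-\mathbf x'$. Then $(\mathbf x-\mathbf x')H^{-1/2}$ is a sum of vectors with independent fair signs. Its mean squared norm is $\sum_j|\mathbf x_j-\mathbf x'_j|^2(H^{-1})_{jj}\ge clK$. By the Paley–Zygmund inequality, the squared norm is at least half its mean with probability at least $1/12$. In that case one of $\mathbf x,\mathbf x'$ has $V\ge clK/8$. $\square$

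Let $\xi\notin\mathcal D_2$. There are $\tau\to\infty$ with $\mathbb P(|\xi|>\tau)\ge c\psi(\tau^{-2})$. Along $N=\lfloor1/\psi(\tau^{-2})\rfloor$ we then have $\pi_1>0$.

Fix a finite $r\in(r_0,r_{\rm out}]$. Take $s$ slightly greater than $s(r)$, so that $y$ in (2.3) stays below, and bounded away from, one. Since $m(y)$ is whp increasing in $y$, Section 4.1 gives $\liminf\bar m\ge s(r)$. By (4.1),
$$\limsup\mathbb Eh\le\frac{1-s(r)}{1+b}\le\frac{r^2}{1+r^2}.$$
On the other hand, Proposition 4.1 with $l$ large bounds $\mathbb P(V\ge2r^2)$ from below, uniformly in $y\le1$. Thus $\liminf\operatorname{Var}h\ge\gamma$, with $\gamma>0$ independent of $s$.

As $s\downarrow s(r)$, (4.3) gives $\Delta_y(s)/s\to0$, whereas $y(1-y)/s$ has a positive limit. We may therefore choose $s>s(r)$ with $\Delta_y(s)<\gamma y(1-y)$. Then (4.2) gives $\liminf\bar m>s$, and Proposition 2.2 proves Theorem 1.1(c).

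For (d), choose $\tau$ with $N\psi(\tau^{-2})=1$ for all large $N$, so that $\pi_K=cK^{-\alpha/2}$. By (4.1) and Proposition 4.1 with $l=1$, for small $y$,
$$\liminf\bar m\ge\tfrac12\liminf\mathbb P(V\ge1/y)\ge c\,y^{\alpha/2}.$$
Take $s=c'r^{-2\alpha/(2-\alpha)}$ and $y$ from (2.3). If $c'$ is small then $cy^{\alpha/2}>s$, and Proposition 2.2 completes the proof of Theorem 1.1. $\square$

## 5. Limiting densities for the ratio

For a probability measure $\mu$ on the Riemann sphere put
$$D_\mu(z,w)=\int\log\Big|\frac{\zeta-z}{\zeta-w}\Big|^2\mu(d\zeta).$$
The integrand, taken to be zero at $\zeta=\infty$, is a continuous map from the sphere to $L^2_{\rm loc}(\mathbb C^2)$. So $\mu\mapsto D_\mu$ is continuous and bounded in $L^2_{\rm loc}$. It is injective, as the Laplacian in $z$ recovers $\mu$.

By compactness, convergence in probability of $D_{\mu_N}(z,w)$ to $D_\mu(z,w)$ for almost every $(z,w)$ implies $\mu_N\to\mu$ in probability. The converse holds along a subsequence. For $\mu_N=\mu_{A^{-1}B}$ we have, whp,
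$$D_{\mu_N}(z,w)=\int\log t\,d\nu_{N,z}-\int\log t\,d\nu_{N,w},\qquad\text{while}\qquad D_{\sigma_\alpha}(z,w)=\frac2\alpha\log\frac{1+|z|^\alpha}{1+|w|^\alpha}.\tag{5.1}$$
Write $\Phi(\varphi)=\int\log t\,d\nu_\varphi$.

### 5.1 The spindle law

Let $\xi\in\mathcal D_\alpha$; it then has a finite positive moment. Choose $\tau$ with $\varphi_N(1)=1$, so that $\varphi(\lambda)=\lambda^{\alpha/2}$. By Potter's bounds [4, Theorem 1.5.6] the scale is regular, and $\varphi_N(\lambda)\le C(\lambda^{\alpha/4}+\lambda)$.

Each row of $(B-zA)/\tau$ has squared norm at most $C(1+S+S')$, where $S$ and $S'$ are each sums of $\beta N$ independent copies of $(\xi^\circ/\tau)^2$. Hadamard's inequality and (3.3) give
$$\mathbb E\int\log(1+t/K)\,d\nu_{N,z}\le\frac CK+2\int_0^\infty\varphi_N(Cu/K)\,e^{-u}\frac{du}u .$$
This tends to zero as $K\to\infty$, uniformly in $N$. With (3.5) and Proposition 3.4, $\int\log t\,d\nu_{N,z}$ converges in probability to the finite number $\Phi(\varphi^z)$.

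But $\varphi^z(\lambda)=\varphi\big((1+|z|^\alpha)^{2/\alpha}\lambda\big)$. By Proposition 3.1(b),
$$\Phi(\varphi^z)=\Phi(\varphi)+\frac2\alpha\log(1+|z|^\alpha).$$
The unknown constant $\Phi(\varphi)$ cancels in (5.1), which proves Theorem 1.2(a). $\square$

### 5.2 Necessity of the normal domain of attraction

Suppose that $\mathbb E|\xi|^\delta<\infty$, that $\mu_{A^{-1}B}\to\sigma_2$ in probability, and that $\xi\notin\mathcal D_2$. Then $\delta<2$ and $\xi^\circ=\xi$. The idea is that $B-A$ at size $N$ has the same limiting singular value distribution as $B$ at size $2N$. The spherical law therefore limits the growth of the determinant under repeated doubling of $N$.

*Step 1: choice of scales.* Put $\kappa=\delta/4$. The function $q(\lambda)=\psi(\lambda)\lambda^{-\kappa}$ tends to zero at $0$. Call $\lambda\in(0,1]$ a *record* if it minimizes $q$ on $[\lambda,1]$. The records form a closed subset of $(0,1]$ accumulating at $0$.

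The function $I(\lambda)=\lambda\psi'(\lambda)/\psi(\lambda)\le1$ does not tend to one at $0$, since $\xi\notin\mathcal D_2$. We claim that there are records $\lambda_k\to0$ with $\sup_kI(\lambda_k)<1$. This is clear if all small $\lambda$ are records. Otherwise, the first record above a small non-record is a local minimum of $q$, and there $I=\kappa$.

Along a subsequence the concave functions $\psi(\lambda\lambda_k)/\psi(\lambda_k)$ converge to some $\varphi$ of the form (3.1). We have $\varphi'(1)<\varphi(1)=1$, so $\Pi\ne0$. For each $\theta>0$, the choice
$$\tau^2=1/\lambda_k,\qquad N=\lfloor\theta/(\beta\psi(\lambda_k))\rfloor$$
gives a scale with limit $\theta\varphi$. The record property gives $\varphi_N(\lambda)\ge\frac\theta2\lambda^\kappa$ on $[1,\tau^2]$. So this scale is regular whenever $\theta\Pi(\{\infty\})<1$.

For each $\theta$, after passing to a subsequence, the spherical law gives
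$$D_{\mu_N}(z,w)\to\log\frac{1+|z|^2}{1+|w|^2}\quad\text{in probability, for almost every }(z,w).\tag{5.2}$$

*Step 2: large singular values.* Fix $\theta$, and a continuity point $T$ of $\Pi$ such that $\pi_*:=\theta\Pi((T,\infty])\le1/10$. Let $0<|w|<|z|\le2$. Obtain $F_z$ from $(B-zA)/\tau$ by keeping only those components $x$ of $A/\tau$ and $B/\tau$ with $x^2>T$.

The discarded part has expected squared Hilbert–Schmidt norm at most $CN$. The function $s\mapsto\log(1+s^2/K)$ is $K^{-1/2}$-Lipschitz. So the Hoffman–Wielandt inequality gives
$$\mathbb E\Big|\int\log(1+t/K)\,d(\nu_{N,z}-\nu[F_z])\Big|\le CK^{-1/2}.$$

Regard the kept components as edges of a bipartite multigraph on the rows and columns. The expected number of cycles, including double edges, is at most $\sum_{k\ge1}(2\pi_*+o(1))^{2k}<1/20$. If there are none, block diagonal unitary matrices reduce the blocks of $F_z$ to non-negative scalars. A forest has at most one perfect matching on any vertex set, so the Cauchy–Binet formula gives
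$$\det(1+F_z^\dagger F_z/K)^{1/p}=\sum_{\text{matchings}}\ \prod_e\frac{\omega_e}K .$$
Here $\omega_e=x_e^2$ for an edge from $B$, and $\omega_e=|z|^2x_e^2$ for an edge from $A$.

Isolated edges factor out of this sum, and the remaining factor is non-decreasing in $|z|$. Hence for large $N$, with probability at least $3/4$,
$$\int\log(1+t/K)\,d(\nu_{N,z}-\nu_{N,w})\ge\Sigma_N-CK^{-1/2},\tag{5.3}$$
where $C$ is independent of $z,w,K$ and
$$\Sigma_N=\frac1N\sum_{\text{isolated edges from }A}\log\frac{K+|z|^2x_e^2}{K+|w|^2x_e^2}\ge0 .$$
A given edge is isolated with probability tending to $e^{-4\pi_*}$, and $\operatorname{Var}\Sigma_N=O(1/N)$ by Efron–Stein. So, in probability,
$$\Sigma_N\to\theta e^{-4\pi_*}\int_{(T,\infty]}\log\frac{K+|z|^2t}{K+|w|^2t}\,\Pi(dt).\tag{5.4}$$

*Step 3: a logarithmic moment.* Fix a continuity point $T$, take $\theta$ small enough for Step 2, and set $K=1$. We have $-\log2-\log^+(1/t)\le\ell_1(t)\le0$. By Proposition 3.4, (3.5) and (5.3), with probability at least $1/2$,
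$$D_{\mu_N}(z,w)\ge\Sigma_N-C,$$
where $C$ is independent of $z,w$. By (5.2), the integral in (5.4) is bounded uniformly over almost all admissible $(z,w)$. Letting $w\to0$ and $|z|\to1$ gives
$$\Pi(\{\infty\})=0,\qquad\int_T^\infty\log(1+t)\,\Pi(dt)<\infty .$$
So all the scales of Step 1 are regular, and $\int_0^1\varphi(u)\,du/u<\infty$. By Proposition 3.1(c) and (3.4), $\Phi(\theta\varphi)$ is finite for every $\theta$.

*Step 4: doubling.* Now let $\theta$ be arbitrary, and take $T$ large enough for Step 2. Combining (5.2), (5.3) and Proposition 3.4, for almost all admissible $(z,w)$,
$$\int\ell_K\,d\nu_{\theta\varphi^z}-\int\ell_K\,d\nu_{\theta\varphi^w}\le\log(1+|z|^2)+CK^{-1/2}.$$
Let $|z|\to1$ and $w\to0$, using Proposition 3.1(b) and (3.4), and then let $K\to\infty$. We obtain $\Phi(2\theta\varphi)\le\Phi(\theta\varphi)+\log2$.

Put $\varphi_\theta(\lambda)=\theta\varphi(\lambda/\theta)$, so that $\Phi(\varphi_\theta)=\Phi(\theta\varphi)-\log\theta$. The inequality becomes $\Phi(\varphi_{2\theta})\le\Phi(\varphi_\theta)$, whence
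$$\Phi(\varphi_{2^k})\le\Phi(\varphi)\le\Phi(\varphi_{2^{-k}})\qquad(k\ge1).\tag{5.5}$$
The functions $\varphi_\theta$ increase with $\theta$, from $\omega\lambda$ to $\varphi'(0)\lambda$. Since $\Pi\ne0$,
$$\varphi'(0)=\omega+\int t\,\Pi(dt)>\omega.\tag{5.6}$$

Let $\Phi_0$ be the finite logarithmic moment of the Marchenko–Pastur law. For $\theta\le1$, Proposition 3.1(c) makes $\log^+$ uniformly integrable with respect to $\nu_{\varphi_\theta}$. So the upper limit of the right side of (5.5) is at most $\Phi_0+\log\omega$.

For $\theta\ge1$, (3.4) and a dilation give
$$\nu_{\varphi_\theta}([0,t))\le C\big(\varphi_\theta(\lambda)^{-1/2}+\lambda t\big),$$
with $C$ independent of $\theta$. As $\varphi_\theta\ge\varphi$, the negative part of the logarithm is uniformly integrable. If $\varphi'(0)=\infty$, the same bound shows that all the mass escapes to infinity. In either case the lower limit of the left side of (5.5) is at least $\Phi_0+\log\varphi'(0)$.

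Thus $\varphi'(0)\le\omega$, which contradicts (5.6). This proves Theorem 1.2(b). $\square$

## 6. Further work

We have not proved Theorem 1.1 for $\beta=1$. The estimates on $m(y)$ in Section 4 hold for real matrices, and what is missing is an orthogonal analogue of Proposition 2.1. Nor have we removed the moment assumption from Theorem 1.2(b).

The laws (1.3) give each polar cap at least its spherical mass. It would be interesting to know whether this lower bound holds for the ratio with arbitrary $\xi$, as it does for the induced ensemble. The local eigenvalue statistics at the two conical points also remain to be found.

## Appendix A. On the least singular value

We prove Proposition 3.3. The scheme is that of Komlós [20] and of Rudelson and Vershynin [25]. For $\beta=4$ and non-real $z$, the matrix $B-zA$ is not real quaternion. There we use the decoupling of [10], which was applied to block matrices in [23].

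We need the Kolmogorov–Rogozin inequality [24]. Let $\xi_l$ be independent copies of a non-constant real variable, and let $w_l$ be vectors in a space of fixed dimension. If at least $k$ of them have norm at least $\rho/2$, then
$$\sup_w\mathbb P\Big(\Big\|\sum_l\xi_lw_l-w\Big\|\le\rho\Big)\le Ck^{-1/2}.\tag{A.1}$$
The vector form follows from the scalar one by choosing a coordinate. Put $K=\lfloor N/\log^2N\rfloor$, and write $M^{(i)}$ for $M$ with its row $M_i$ deleted.

*Proof of (a).* Work over $\mathbb R$, $\mathbb C$ or the quaternions, as appropriate. A fixed subspace of dimension less than $K$ contains a random column of length $N-1$ with probability at most $(1-c)^{N-K}$. By a union bound, whp every non-zero null vector of $B^\dagger$, or of any $B^{(i)}$, has more than $K$ non-zero entries.

Choose a non-zero null vector $v^{(i)}$ of $B^{(i)}$, depending only on $B^{(i)}$. If $v^\dagger B=0$, then $B_iv^{(i)}=0$ whenever $v_i\ne0$. So on the above event, singularity forces $B_iv^{(i)}=0$ for more than $K$ indices. When $v^{(i)}$ has more than $K$ non-zero entries, (A.1) bounds the conditional probability of this equation by $CK^{-1/2}$. Markov's inequality gives the bound $CNK^{-3/2}+o(1)\to0$. $\square$

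*Proof of (b).* Let $M=B-zA$. The moment assumption gives $\|M\|\le R:=N^{C_0}$ whp, for some $C_0\geq 1$. Put $\epsilon=R^{-1}N^{-3}$. Call a unit vector in $\mathbb C^{pN}$ *spread* if more than $K$ of its $N$ blocks have norm at least $\epsilon$.

A fixed unit vector $v$ has a block of norm at least $N^{-1/2}$. Using one component of $B$ from each row, we get
$$\mathbb P(\|M^{(i)}v\|\le cN^{-1/2})\le(1-c)^{N-1},$$
and likewise for $M^\dagger$. Every non-spread unit vector lies within $3\epsilon\sqrt N$ of a fixed set of at most $N^K(3/\epsilon)^{2pK}=e^{o(N)}$ unit vectors. So whp every unit $v$ with $\|M^\dagger v\|<1/N$, or with $\|M^{(i)}v\|<1/N$ for some $i$, is spread.

Choose a $pN\times p$ matrix $V^{(i)}$, depending only on $M^{(i)}$, with orthonormal columns in $\ker M^{(i)}$. Put $Y_i=M_iV^{(i)}$. Suppose that the two events above hold and that $\|M^\dagger v\|\le\epsilon^3/(4R)$ for a unit vector $v$. Then $v$ is spread, and $v^\dagger MV^{(i)}=v_i^\dagger Y_i$. Hence $|\det Y_i|\le\epsilon^2/4$ for more than $K$ indices.

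Since $NK^{-9/8}\to0$, by Markov's inequality it suffices to prove the following. Conditionally on $A$ and $B^{(i)}$, if every unit vector in the range of $V=V^{(i)}$ is spread, then
$$\mathbb P(|\det Y_i|\le\epsilon^2/4)\le CK^{-1/8}.\tag{A.2}$$

For $p=1$ this follows from (A.1). For $p=2$, choose a set $J$ of $\lfloor K/2\rfloor$ indices whose blocks satisfy $\|V_j\|\ge\epsilon$. Up to a fixed matrix, $Y_i$ is the sum of the independent matrices $Y'=\sum_{j\in J}B_{ij}V_j$ and $Y''=\sum_{j\notin J}B_{ij}V_j$.

Take two independent copies of each, with differences $Z'$ and $Z''$. The alternating sum of the four resulting determinants is $\operatorname{Tr}(Z''\operatorname{adj}Z')$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb P(|\det Y_i|\le\epsilon^2/4)^4\le\mathbb P\big(|\operatorname{Tr}(Z''\operatorname{adj}Z')|\le\epsilon^2\big).$$

By (A.1), $\|\operatorname{adj}Z'\|=\|Z'\|>\epsilon$ except with probability $CK^{-1/2}$. Given such a $Z'$, the spread property gives $\|V_j\operatorname{adj}Z'\|\ge\epsilon^2$ for at least $K/2$ indices $j\notin J$. By (1.4), each of these has an $s$ with $|\operatorname{Tr}(u_sV_j\operatorname{adj}Z')|\ge\epsilon^2/2$. A second use of (A.1) bounds the right side by $CK^{-1/2}$, which proves (A.2). $\square$

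## References

1. O. Arizmendi, K. Fujie, D. Perales and Y. Ueda, *S-transform in finite free probability*, arXiv:2408.09337.
2. G. Ben Arous and A. Guionnet, *The spectrum of heavy tailed random matrices*, Comm. Math. Phys. 278 (2008).
3. F. Benaych-Georges, A. Guionnet and C. Male, *Central limit theorems for linear statistics of heavy tailed random matrices*, Comm. Math. Phys. 329 (2014).
4. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1989.
5. C. Bordenave, *On the spectrum of sum and product of non-Hermitian random matrices*, Electron. Commun. Probab. 16 (2011).
6. C. Bordenave, P. Caputo and D. Chafaï, *Spectrum of non-Hermitian heavy tailed random matrices*, Comm. Math. Phys. 307 (2011).
7. S.-S. Byun and P. J. Forrester, *Spherical induced ensembles with symplectic symmetry*, SIGMA 19 (2023), 033.
8. D. Chafaï, D. García-Zelada and Y. Y. Xu, *On the spectral radius of the ratio of Girko matrices*, arXiv:2510.18669.
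9. D. Chafaï, D. García-Zelada and Y. Y. Xu, *Singular central limit theorems for the spherical ensemble and beyond*, arXiv:2606.00330.
10. K. Costello, T. Tao and V. Vu, *Random symmetric matrices are almost surely nonsingular*, Duke Math. J. 135 (2006).
11. J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist. 35 (1964).
12. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
13. J. Fischmann, W. Bruzda, B. A. Khoruzhenko, H.-J. Sommers and K. Życzkowski, *Induced Ginibre ensemble of random matrices and quantum operations*, J. Phys. A 45 (2012).
14. J. Fischmann and P. J. Forrester, *One-component plasma on a spherical annulus and a random matrix ensemble*, J. Stat. Mech. (2011), P10003.
15. P. J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.
16. J. Ginibre, *Statistical ensembles of complex, quaternion, and real matrices*, J. Math. Phys. 6 (1965).
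17. A. Guionnet, M. Krishnapur and O. Zeitouni, *The single ring theorem*, Ann. of Math. 174 (2011).
18. U. Haagerup and F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal. 176 (2000).
19. M. Kieburg and H. Kösters, *Products of random matrices from polynomial ensembles*, arXiv:1601.03724.
20. J. Komlós, *On the determinant of random matrices*, Studia Sci. Math. Hungar. 3 (1968).
21. M. Krishnapur, *From random matrices to random analytic functions*, Ann. Probab. 37 (2009).
22. A. Mays and A. Ponsaing, *An induced real quaternion spherical ensemble of random matrices*, arXiv:1606.06000.
23. H. Nguyen and S. O'Rourke, *On the concentration of random multilinear forms and the universality of random block matrices*, Probab. Theory Related Fields 162 (2015).
24. B. A. Rogozin, *On the increase of dispersion of sums of independent random variables*, Theory Probab. Appl. 6 (1961).
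25. M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. 218 (2008).
26. T. Tao and V. Vu, with an appendix by M. Krishnapur, *Random matrices: universality of ESDs and the circular law*, Ann. Probab. 38 (2010).
27. G. Vianna, *Hard-edge determinant fields and second-moment universality for random matrix ratios*, arXiv:2608.27641.
28. K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist. 8 (1980).
29. P. Yaskov, *Necessary and sufficient conditions for the Marchenko–Pastur theorem*, Electron. Commun. Probab. 21 (2016).
30. I. Zakharevich, *A generalization of Wigner's law*, Comm. Math. Phys. 268 (2006).
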